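\documentclass[oneside,11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{Example}[thm]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cgw}{c_{\mathrm{GW}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ngt}{neg}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[The negative spectrum of the $G$-circulant decomposition]{Sharp Bounds for the Negative Spectrum of the $G$-circulant Decomposition of the Partial Transpose of Random Matrices}
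\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The left $G$-circulant decomposition of Arizmendi and Zazueta-Obeso writes the limiting partial transpose of a positive unitarily invariant matrix as a positive element plus free symmetric elements. Hence at least half of its spectrum is non-negative. We find the best possible form of this lower bound, also for partial sums of the decomposition that contain the identity component and are closed under inverses. For a fixed group and matrix size tending to infinity, random projections maximize the proportion of negative eigenvalues among all positive semidefinite unitarily invariant ensembles, with no further assumption on their spectra. For the full partial transpose and $m=|G|$, the maximum is about $0.2944$ when $m=2$ and equals $\frac12-\frac{\cgw+o(1)}{2m}$ as $m\to\infty$, where $\cgw=0.8785\ldots$ is the Goemans--Williamson constant. For every $m\geq2$ it exceeds the value $\frac12-\frac1{2m}$ given by the Erd\H os--Ko--Rado theorem for classically independent summands. We also prove that, for compactly supported limiting distributions, partial transposition enlarges the spectral radius by at most the factor $\sqrt{5-4/m^2}$, which is optimal.
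\end{abstract}

\maketitle

\section{Introduction}

Let $A_d\in M_d(\C)\otimes M_m(\C)$ be a positive semidefinite unitarily invariant random matrix, where $m\ge2$ is fixed and $d\to\infty$. In terms of the matrix units $E_{i,j}$ of $M_m(\C)$, the matrix and its partial transpose are
\[
A_d=\sum_{i,j}A_{i,j}\otimes E_{i,j},\qquad A_d^\Gamma=\sum_{i,j}A_{j,i}\otimes E_{i,j}.
\]
For a probability measure $\mu$ on $\R$, let $D_c\mu$ be its image under $x\mapsto cx$, and put
\[
\check\mu=D_{-1}\mu,\qquad \mu^{p,q}:=\mu^{\boxplus p}\boxplus\check\mu^{\boxplus q}.
\]
By a theorem of Arizmendi, Nechita and Vargas \cite{ANV}, a compactly supported limiting distribution $\mu$ for $A_d$ produces the limiting distribution
\begin{equation}\label{eq:ANV}
\mu^\Gamma=D_{1/m}\,\mu^{p,q},\qquad p=\frac{m(m+1)}2,\quad q=\frac{m(m-1)}2,
\end{equation}
for $A_d^\Gamma$. Arizmendi and Zazueta-Obeso \cite{AZ} attach to every group $G$ of order $m$ a splitting $A_d^\Gamma=\sum_{g\in G}Y_g$ that accounts for this formula. The component $Y_e$ is positive. The other components, grouped in inverse pairs, have symmetric limiting distributions, and all these summands are asymptotically free.

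The results of \cite{AZ} are exact identities, so the room for improvement lies in the estimates that they imply. The most immediate one is that $\mu^\Gamma$ gives mass at least $1/2$ to $[0,\infty)$, and the same holds for any sum of $Y_e$ and some of the inverse pairs. In this paper we determine exactly how far this lower bound can be improved, and we construct ensembles that attain the optimal value.

\subsection*{Historical background}
A negative eigenvalue of the partial transpose certifies that a quantum state is entangled \cite{Peres}. Rana \cite{Rana} showed that there are at most $(m-1)(d-1)$ such eigenvalues. Numerical evidence suggested that this bound might not be attained, until Johnston \cite{Johnston} constructed states attaining it in all dimensions. For arbitrary states, the proportion of negative eigenvalues can therefore approach $1-1/m$.

For Wishart matrices, the limiting distribution of the partial transpose and the threshold at which its negative part disappears were found by Aubrun \cite{Aubrun} when both dimensions grow, and by Banica and Nechita \cite{BN} when $m$ is fixed. For general $\mu$, Nechita \cite[Theorem 6.3]{Nechita} deduced from \eqref{eq:ANV} a sufficient condition for positivity in terms of the mean, the variance and the support of $\mu$. The decomposition for cyclic groups is due to Arizmendi and Mingo \cite{AM}. To our knowledge, the largest possible negative mass of $\mu^\Gamma$ had not been determined for any $m\geq 2$.

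In classical probability, extremal problems for the distribution function of a sum of identically distributed variables go back to Hoeffding and Shrikhande \cite{HS}; see also \cite{Meester}. Bellec and Fritz \cite{BF} study the largest probability of a strict linear inequality between independent copies of a non-negative variable. In their main example, no finitely supported distribution is optimal. Our question is a free version of a problem of this type. Its classical counterpart has the answer $q/(p+q)$, by the Erd\H os--Ko--Rado theorem (Remark \ref{rem:EKR}).

We use two known tools. One is the standard device of perturbing an extremal measure by a point mass. The other is the stationary expression for the logarithmic potential of a free convolution, which Belius, Concetti and Genovese \cite{BCG} study on the real axis outside the support.

\subsection*{Main Results}
For integers $p>q\ge1$, define
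\[
N(p,q):=\sup\big\{\mu^{p,q}\big((-\infty,0)\big):\ \mu\text{ is a probability measure on }[0,\infty)\big\}.
\]
The smallest case, $G=\mathbb Z_2$, already shows what happens. Here $(p,q)=(3,1)$, and we are asking how much of the spectrum of $x_1+x_2+x_3-x_4$ can be negative when the $x_j$ are free, positive and identically distributed. The decomposition gives the bound $1/2$, while for classically independent variables the answer is $1/4$. The free answer is $N(3,1)\approx0.2944$. It is attained by projections whose trace $\alpha\approx0.3155$ is the real root of
\[
40\alpha^3-68\alpha^2+46\alpha-9=0.
\]

In general, we prove that $N(p,q)$ is attained by a Bernoulli distribution (Corollary \ref{cor:bernoulli}). It is the maximum of an explicit function of one variable, and it is always strictly larger than $q/(p+q)$ (Proposition \ref{prop:max}).

Our main result, Theorem \ref{thm:main}, concerns the matrices themselves. Fix a group $G$ of order $m$ and a non-empty set $S=S^{-1}\subseteq G\setminus\{e\}$, and let $q=m|S|/2$ and $p=q+m$. Then, with probability tending to one, the matrix
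\[
Y_e+\sum_{g\in S}Y_g
\]
has at least $\big(1-N(p,q)-o(1)\big)dm$ non-negative eigenvalues, and random projections of a suitable rank attain this bound. The only hypotheses on $A_d$ are positivity and unitary invariance. Its eigenvalues need not have a limiting distribution and may be spread over arbitrarily many scales, in which case \eqref{eq:ANV} does not apply.

Theorem \ref{thm:GW} identifies the constant when there are many components. As $|S|\to\infty$, uniformly in $G$,
\[
N(p,q)=\frac12-\frac{\cgw+o(1)}{2(|S|+1)},\qquad
\cgw:=\min_{0<\theta\le\pi}\frac2\pi\,\frac{\theta}{1-\cos\theta}=0.8785\ldots
\]
This is the approximation ratio of the Goemans--Williamson algorithm for the maximum cut \cite{GW}. Classical independence would give the constant $1$ in its place.

Finally, we determine when the negative part is absent. If $\mu$ is supported in $[-1,1]$, then $\mu^\Gamma$ is supported in the centered interval of radius $\sqrt{5-4/m^2}$, and no smaller radius works. Consequently, $\mu^\Gamma$ is supported in $[0,\infty)$ for every $\mu$ on $[1,\varkappa]$ if and only if
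\[
\varkappa\le\frac{\sqrt{5m^2-4}+m}{\sqrt{5m^2-4}-m}.
\]

Section \ref{sec:prelim} collects the known facts that we use. Section \ref{sec:two} reduces the extremal problem to two-point distributions. Section \ref{sec:main} proves the main theorem and computes the constant. Section \ref{sec:app} gives the applications to the full partial transpose.

\section{Preliminaries}\label{sec:prelim}

Throughout, $p>q\ge1$ are integers and
\[
n=p+q,\qquad \eps=\frac{p-q}{n},\qquad \beta_\alpha=(1-\alpha)\delta_0+\alpha\delta_1 .
\]
We write $\C^+$ for the open upper half-plane and $\ngt(M)$ for the number of negative eigenvalues of a Hermitian matrix $M$. Logarithms and arguments are principal unless stated otherwise.

\subsection{Free convolution}
The \textbf{Cauchy transform} of $\mu$, its reciprocal and the \textbf{logarithmic potential} are defined for $z\in\C^+$ by
\[
\cG_\mu(z)=\int\frac{d\mu(x)}{z-x},\qquad F_\mu(z)=\frac1{\cG_\mu(z)},\qquad \cL_\mu(z)=\int\log(z-x)\,d\mu(x).
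\]
We only use them for compactly supported measures. Recall that $\im F_\mu(z)\ge\im z$. The \textbf{Kolmogorov distance} $d_K$ is the uniform distance between distribution functions.

\begin{thm}[\cite{BV93}, Prop. 4.13; \cite{BV98}, Thm. 7.4]\label{thm:BV}
Free convolution is weakly continuous, and
\[
d_K(\mu_1\boxplus\mu_2,\mu_1'\boxplus\mu_2')\le d_K(\mu_1,\mu_1')+d_K(\mu_2,\mu_2').
\]
The atoms of $\mu_1\boxplus\cdots\boxplus\mu_n$ are the points $x_1+\cdots+x_n$ for which $1-\sum_j\big(1-\mu_j(\{x_j\})\big)$ is positive, and this number is the mass of the atom.
\end{thm}

The statement about atoms is proved in \cite{BV98} for two measures and follows for $n$ measures by induction. In particular,
\begin{equation}\label{eq:atom}
\beta_\alpha^{p,q}(\{0\})=\beta_\alpha^{\boxplus n}(\{0\})=\max(1-n\alpha,0).
\end{equation}

\begin{thm}[\cite{V93,Biane}]\label{thm:sub}
Let $\mu$ be compactly supported and let $\nu=\mu^{p,q}$. There are analytic maps $\omega_1,\omega_2:\C^+\to\C^+$, with $\omega_j(iy)/iy\to1$ as $y\to\infty$, such that
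\begin{equation}\label{eq:sub}
\cG_\nu(z)=\cG_\mu(\omega_1(z))=\cG_{\check\mu}(\omega_2(z)),\qquad
p\,\omega_1(z)+q\,\omega_2(z)=z+(n-1)F_\nu(z).
\end{equation}
\end{thm}

The last identity is the analytic continuation of the additivity of the $R$-transform, which near infinity reads
\begin{equation}\label{eq:inverse}
F_\nu^{-1}(w)=pF_\mu^{-1}(w)+qF_{\check\mu}^{-1}(w)-(n-1)w.
\end{equation}

We also use the following monotonicity. If $x\le y$ are self-adjoint elements of a tracial von Neumann algebra, then the negative spectral projection of $y$ has trace at most that of $x$. Since $\mu^{p,q}=\mu^{\boxplus(p-q)}\boxplus(\mu\boxplus\check\mu)^{\boxplus q}$ and the second factor is symmetric, we get
\begin{equation}\label{eq:half}
\mu^{p,q}\big((-\infty,0)\big)\le\tfrac12\qquad\text{for compactly supported $\mu$ on }[0,\infty).
\end{equation}

\subsection{Partial sums of the left $G$-circulant decomposition}
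Index the matrix units of $M_m(\C)$ by a group $G$ of order $m$. For $A=\sum_{g,h}A_{g,h}\otimes E_{g,h}$, the components of the \textbf{left $G$-circulant decomposition} of $A^\Gamma$ are
\[
Y_g=\sum_{h\in G}A_{gh,h}\otimes E_{h,gh},\qquad g\in G.
\]
Given a non-empty set $S=S^{-1}\subseteq G\setminus\{e\}$, put
\begin{equation}\label{eq:pq}
\Phi_S(A)=Y_e+\sum_{g\in S}Y_g,\qquad q=\frac{m|S|}2,\qquad p=q+m.
\end{equation}
Then $q$ is the number of edges of the Cayley graph of $(G,S)$, and $\eps=1/(|S|+1)$. The choice $S=G\setminus\{e\}$ gives $\Phi_S(A)=A^\Gamma$ and the values of $p,q$ in \eqref{eq:ANV}.

Let $K_1,\dots,K_p$ be the matrices $I_d\otimes E_{h,h}$, one for each vertex $h$ of this graph, and $I_d\otimes(E_{g,h}+E_{h,g})/\sqrt2$, one for each edge $\{g,h\}$. Let $K_{p+1},\dots,K_n$ be the matrices $I_d\otimes(E_{g,h}-E_{h,g})/\sqrt2$, one for each edge. All have norm at most $1$, and expanding the products gives
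\begin{align}
\Phi_S(A)&=\sum_{j\le p}K_jAK_j^*-\sum_{j>p}K_jAK_j^*,\label{eq:kraus}\\
\Psi_S(A):=\sum_{j=1}^nK_jAK_j^*&=\sum_{h\in G}\Big(\sum_{g\in S\cup\{e\}}A_{gh,gh}\Big)\otimes E_{h,h}.\notag
\end{align}

\begin{thm}[\cite{AZ,ANV}]\label{thm:limit}
Let $X_d\in M_{dm}(\C)$ be deterministic Hermitian matrices of bounded norm whose spectral distributions converge to $\mu$, and let $U_d$ be Haar unitaries. Then the spectral distributions of $\Phi_S(U_dX_dU_d^*)$ and $\Psi_S(U_dX_dU_d^*)$ converge weakly in probability to $D_{1/m}\mu^{p,q}$ and $D_{1/m}\mu^{\boxplus n}$, respectively. The same holds along subsequences.
\end{thm}

Indeed, $U_dX_dU_d^*$ is almost surely asymptotically free from $M_m(\C)$ \cite{V91,MS}. By \cite[Section 4]{AZ}, the limits of the summands of $\Phi_S$, grouped in inverse pairs, are free. The identity contributes $D_{1/m}\mu^{\boxplus m}$, an involution contributes $D_{1/m}\mu^{m/2,m/2}$, and any other inverse pair contributes $D_{1/m}\mu^{m,m}$. For $\Psi_S$, the limits of the blocks $A_{h,h}$ are free, each with distribution $D_{1/m}\mu^{\boxplus m}$ \cite[Lecture 14]{NS}. Both formulas are also cases of \cite[Theorem 5.1]{ANV}.

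\section{Reduction to two-point distributions}\label{sec:two}

The map $\mu\mapsto\mu^{p,q}$ is not affine, but its first variation has a simple form.

\begin{lemma}\label{lem:var}
Let $\mu,\mu'$ be compactly supported, let $\nu=\mu^{p,q}$, and let $z\in\C^+$. With $\omega_j=\omega_j(z)$ as in Theorem \ref{thm:sub},
\begin{equation}\label{eq:potential}
\cL_\nu(z)=p\,\cL_\mu(\omega_1)+q\,\cL_{\check\mu}(\omega_2)-(n-1)\log F_\nu(z).
\end{equation}
If $\mu_\tau=(1-\tau)\mu+\tau\mu'$ and $\nu_\tau=\mu_\tau^{p,q}$, then
\begin{equation}\label{eq:variation}
\lim_{\tau\downarrow0}\frac{\cL_{\nu_\tau}(z)-\cL_\nu(z)}{\tau}
=\int\big(p\log(\omega_1-x)+q\log(\omega_2+x)\big)\,d(\mu'-\mu)(x).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:sub}, the derivative in $z$ of the right side of \eqref{eq:potential} is
\[
\cG_\nu\cdot\big(p\omega_1'+q\omega_2'-(n-1)F_\nu'\big)=\cG_\nu=\cL_\nu'.
\]
Both sides are $\log z+o(1)$ as $z\to i\infty$, so they agree.

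We first prove \eqref{eq:variation} when $\im z$ is large. The functions $F_{\mu_\tau}$ and $F_{\check\mu_\tau}$ depend analytically on $\tau$ and are invertible in a neighborhood of infinity that does not depend on $\tau\in[0,1]$. By \eqref{eq:inverse} and the inverse function theorem, $F_{\nu_\tau}(z)$ and the two subordination functions of $\nu_\tau$ are differentiable in $\tau$. Differentiate \eqref{eq:potential}, written for $\mu_\tau$, at $\tau=0$. The terms coming from these three functions add up to
\[
\cG_\nu(z)\,\partial_\tau\big(p\omega_1+q\omega_2-(n-1)F_{\nu_\tau}\big)=\cG_\nu(z)\,\partial_\tau z=0.
\]
The remaining terms form the right side of \eqref{eq:variation}.

All the measures $\nu_\tau$ are supported in one interval, of length $\ell$ say, and $d_K(\nu_\tau,\nu)\le n\tau$ by Theorem \ref{thm:BV}. Integration by parts bounds the difference quotient in \eqref{eq:variation} by $n\ell/\im z$. Vitali's theorem now extends the convergence to all $z\in\C^+$.
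\end{proof}

\begin{thm}\label{thm:two}
Let $I$ be a compact interval and let $x_0\in\R$. The supremum of $\mu^{p,q}\big((-\infty,x_0)\big)$ over all probability measures $\mu$ on $I$ equals the supremum over those supported on at most two points.
\end{thm}

\begin{proof}
Fix $z\in\C^+$ and let $h_z(x)=1-\frac1\pi\arg(z-x)$. This continuous function decreases from $1$ to $0$. The functional
\[
J_z(\mu)=\int h_z\,d\mu^{p,q}=1-\frac1\pi\im\cL_{\mu^{p,q}}(z)
\]
is weakly continuous, so it has a maximizer $\mu_z$ among the probability measures on $I$. Let $\omega_1,\omega_2$ be the values at $z$ of the subordination functions of $\mu_z^{p,q}$, and put
\[
f(x)=p\arg(\omega_1-x)+q\arg(\omega_2+x).
\]
Taking $\mu'=\delta_y$ in \eqref{eq:variation}, we find $f(y)\ge\int f\,d\mu_z$ for every $y\in I$. Hence $\mu_z$ is supported on the set where $f$ attains its minimum over $I$.

The function $f$ is not constant, because $f(-\infty)=q\pi$ and $f(+\infty)=p\pi$. Therefore
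\[
f'(x)=\frac{p\im\omega_1}{|\omega_1-x|^2}-\frac{q\im\omega_2}{|\omega_2+x|^2}
\]
is a non-zero rational function whose numerator has degree at most two. Three minimum points $x_1<x_2<x_3$ would give a zero of $f'$ at $x_2$ and, by Rolle's theorem, one in each of $(x_1,x_2)$ and $(x_2,x_3)$. Thus $\mu_z$ is supported on at most two points.

Let $M$ be the supremum over two-point measures, and take $z=x_0-\delta+i\delta^2$ with $\delta>0$. For $x\ge x_0$ we have $h_z(x)\le\frac1\pi\arctan\delta\le\delta$. So every $\mu$ on $I$ satisfies
\[
J_z(\mu)\le J_z(\mu_z)\le M+\delta.
\]
As $\delta\to0$, the function $h_z$ tends pointwise to the indicator of $(-\infty,x_0)$. Dominated convergence finishes the proof.
\end{proof}

From now on we write
\[
\nu_\alpha=\beta_\alpha^{p,q},\qquad \cN(\alpha)=\nu_\alpha\big((-\infty,0)\big).
\]
By Theorem \ref{thm:BV}, the function $\cN$ is Lipschitz on $[0,1]$.

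\begin{cor}\label{cor:bernoulli}
We have $N(p,q)=\max_{0\le\alpha\le1}\cN(\alpha)$.
\end{cor}

\begin{proof}
Any measure on $[0,\infty)$ is a $d_K$-limit of compactly supported ones. By Theorems \ref{thm:BV} and \ref{thm:two}, it suffices to consider $\mu=(1-\alpha)\delta_x+\alpha\delta_y$ with $0\le x\le y$. Then $\mu^{p,q}$ is the image of $\nu_\alpha$ under $u\mapsto(p-q)x+(y-x)u$, so its negative mass is at most $\cN(\alpha)$.
\end{proof}

\section{Negative spectrum of the left $G$-circulant decomposition}\label{sec:main}

We first study the function $\cN$. We then prove the main theorem, and finally compute the asymptotic value of $N(p,q)$.

\subsection{Bernoulli distributions}
Realize $\nu_\alpha$ as the distribution of a signed sum of free projections of trace $\alpha$. By monotonicity, its negative mass is at most $q\alpha$ and its positive mass is at most $p\alpha$. Together with \eqref{eq:atom}, this gives
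\begin{equation}\label{eq:small}
\cN(\alpha)=q\alpha\qquad\text{for }0\le\alpha\le1/n.
\end{equation}
Also $\cN(1)=0$. For $1/n<\alpha<1$, the value of $\cN$ is governed by the system
\begin{equation}\label{eq:system}
pa+qb=1,\qquad a(1-a)(\alpha-b)+b(1-b)(\alpha-a)=0.
\end{equation}
Eliminating $b$ leaves a real cubic equation for $a$, with leading coefficient $p(p-q)/q^2$. In particular there is at most one solution with $a\in\C^+$. Every solution has $a\ne\alpha$ and $b\ne\alpha$, since either equality would imply the other one and hence $n\alpha=1$.

\begin{lemma}\label{lem:boundary}
On $(1/n,1)$ there is a continuous solution $a=a(\alpha)$, $b=b(\alpha)$ of \eqref{eq:system}, with $\im a\ge0\ge\im b$, which has the following properties.
\begin{enumerate}
\item The function $\cN$ is continuously differentiable on $(1/n,1)$, and
\[
\pi\cN'(\alpha)=\Theta:=p\arg(\alpha-a)+q\arg(\alpha-b),
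\]
where the first argument is taken in $[-\pi,0]$ and the second in $[0,\pi]$.
\item If $a\in\C^+$, then
\begin{equation}\label{eq:formula}
\cN(\alpha)=\frac1\pi\Big(\arg\frac{a(1-a)}{\alpha-a}-p\arg(1-a)-q\arg(1-b)+\alpha\Theta\Big).
\end{equation}
\item If $a$ and $b$ are real and both are smaller than $\alpha$, then $\cN(\alpha)\in\{0,1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:sub} to $\beta_\alpha$ at $z=i\eta$, with $\eta>0$. Write $\cG=\cG_{\nu_\alpha}(z)$ and
\[
a=\frac{\alpha}{1-\omega_1},\qquad b=\frac{\alpha}{1+\omega_2},
\]
so that $\im a>0>\im b$. From the explicit Cauchy transforms of $\beta_\alpha$ and $\check\beta_\alpha$ we get
\begin{equation}\label{eq:ratios}
\omega_1\cG=1-a,\quad \omega_2\cG=1-b,\quad
\frac{\omega_1}{\omega_1-1}=\frac{\alpha-a}{\alpha},\quad
\frac{\omega_2}{\omega_2+1}=\frac{\alpha-b}{\alpha}.
\end{equation}
Thus \eqref{eq:sub} is equivalent to
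\begin{equation}\label{eq:systemz}
pa+qb=1-z\cG,\qquad -\cG=\frac{a(1-a)}{\alpha-a}=\frac{b(1-b)}{b-\alpha}.
\end{equation}
The function $a$ is jointly continuous in $(\alpha,\eta)$ for $\eta>0$. Indeed, the subordination functions form a normal family and depend continuously on $\alpha$ near $i\infty$.

Let $(\alpha,\eta)\to(\alpha_0,0)$ with $1/n<\alpha_0<1$. For each $\delta>0$ we have $|z\cG|\le\nu_\alpha([-\delta,\delta])+\eta/\delta$. By \eqref{eq:atom}, the measure $\nu_{\alpha_0}$ has no atom at $0$, so $z\cG\to0$. By \eqref{eq:systemz}, $a$ is then a root of a cubic whose coefficients tend to those of the cubic \eqref{eq:system} at $\alpha_0$. On a small half-disc around $(\alpha_0,0)$, the values of $a$ lie in a union of small disjoint discs around the roots of the latter cubic. By connectedness they lie in just one of these discs. Hence $a$ and $b$ extend continuously to $\eta=0$, and this defines $a(\alpha)$ and $b(\alpha)$.

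For $\eta>0$, take imaginary parts in \eqref{eq:potential}. The difference of the arguments of two points of $\C^+$ is the principal argument of their quotient, so \eqref{eq:ratios} gives
\begin{equation}\label{eq:formulaz}
\pi-\im\cL_{\nu_\alpha}(i\eta)=\arg(-\cG)-p\arg(1-a)-q\arg(1-b)+\alpha\Theta.
\end{equation}
Here $a$, $b$ and $\Theta$ are evaluated at $(\alpha,\eta)$. In the same way, \eqref{eq:variation} with $\mu'=\delta_0$ and $\mu'=\delta_1$ shows that the derivative in $\alpha$ of the left side is $\Theta$. As $\eta\to0$, the left side tends to $\pi\cN(\alpha)$, because there is no atom at $0$. The function $\Theta$ is bounded, and it extends continuously to $\eta=0$ since $a(\alpha),b(\alpha)\ne\alpha$. Integrating in $\alpha$ and passing to the limit proves (1). Passing to the limit in \eqref{eq:formulaz} proves (2).

In case (3), all terms on the right of \eqref{eq:formulaz} except the first tend to $0$. Moreover $a(\alpha)\ne0$, since otherwise the second equation of \eqref{eq:system} would force $b(\alpha)=0$, contradicting the first. Hence $-\cG$ tends to a non-zero real number, and its argument tends to $0$ or $\pi$.
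\end{proof}

The next lemma shows that one does not need to follow the roots of the cubic in order to use \eqref{eq:formula}.

\begin{lemma}\label{lem:branch}
Let $1/n<\alpha<1$. If \eqref{eq:system} has a solution $(a^0,b^0)$ with $a^0\in\C^+$, then $a(\alpha)=a^0$.
\end{lemma}

\begin{proof}
It suffices to show that $a(\alpha)$ is not real. The maps
\[
H_1(w)=F_{\beta_\alpha}(w)-w=\frac{-\alpha w}{w-1+\alpha},\qquad
H_2(w)=F_{\check\beta_\alpha}(w)-w=\frac{\alpha w}{w+1-\alpha}
\]
are automorphisms of $\C^+$, so they preserve $|w-w'|/\sqrt{\im w\im w'}$. The relations \eqref{eq:sub} imply
\begin{equation}\label{eq:fixed}
\omega_k=z+\sum_{j=1}^2c_{kj}H_j(\omega_j),\qquad (c_{kj})=\begin{bmatrix}p-1&q\\ p&q-1\end{bmatrix}.
\end{equation}
The points $\omega_1^0=1-\alpha/a^0$ and $\omega_2^0=\alpha/b^0-1$ lie in $\C^+$. Reversing the computation that led to \eqref{eq:systemz}, we see that they solve \eqref{eq:fixed} with $z=0$.

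Take $z=i\eta$, and write $y_j=\im\omega_j$ and $y_j^0=\im\omega_j^0$. Let $\delta=\max_j|\omega_j-\omega_j^0|/(y_jy_j^0)^{1/2}$, and let $k$ be an index attaining the maximum. Subtracting the two versions of \eqref{eq:fixed} and applying the Cauchy--Schwarz inequality, we obtain
\[
\delta\sqrt{y_ky_k^0}\le\eta+\delta\sum_jc_{kj}\sqrt{\im H_j(\omega_j)\im H_j(\omega_j^0)}
\le\eta+\delta\sqrt{(y_k-\eta)\,y_k^0}.
\]
Since $\sqrt{y_k}-\sqrt{y_k-\eta}\ge\eta/(2\sqrt{y_k})$, it follows that
\begin{equation}\label{eq:cone}
|\omega_k-\omega_k^0|\le2y_k.
\end{equation}

We claim that $a(\alpha)$ and $b(\alpha)$ are non-zero. If $b(\alpha)=0$, then \eqref{eq:system} gives $a=1/p$ and $a(1-a)=0$, which is impossible as $p\ge2$. If $a(\alpha)=0$, then \eqref{eq:system} gives $q=b=1$, so that $\omega_1\to\infty$ and $\omega_2\to\alpha-1$ as $\eta\to0$. The second equation of \eqref{eq:fixed} then gives $\alpha-1=-p\alpha$, contrary to $n\alpha>1$. This proves the claim.

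If $a(\alpha)$ were real, both $\omega_1$ and $\omega_2$ would therefore have finite real limits as $\eta\to0$. This contradicts \eqref{eq:cone}.
\end{proof}

\begin{prop}\label{prop:max}
We have $q/n<N(p,q)\le1/2$. Every maximizer $\alpha$ of $\cN$ lies in $(1/n,1)$ and satisfies $a(\alpha)\in\C^+$ and $\Theta=0$. Consequently, $N(p,q)$ is the maximum of the right side of \eqref{eq:formula} over the $\alpha\in(1/n,1)$ for which \eqref{eq:system} has a solution with $a\in\C^+$.
\end{prop}

\begin{proof}
The upper bound follows from \eqref{eq:half} and Corollary \ref{cor:bernoulli}. With $a=s-t$ and $b=s+t$, the system \eqref{eq:system} becomes
\begin{equation}\label{eq:st}
s=\frac1n+\eps t,\qquad Q_\alpha(t):=t^2(1-\alpha-s)-s(1-s)(s-\alpha)=0.
\end{equation}
At $\alpha=1/n$ the cubic factors as
\[
Q_{1/n}(t)=\frac{t}{\eps n^2}\big(4pq\,s(1-s)-(n-1)\big).
\]
The bracket is negative at $s=1/n$ and equals $(p-1)(q-1)$ at $s=1/2$. Hence its two roots correspond to positive values of $t$. They are distinct when $q\ge2$. When $q=1$ both equal $t=1/2$, but then $t=1/2$ is a root of $Q_\alpha$ for every $\alpha$. In either case these two roots remain real and positive for $\alpha$ near $1/n$. The root $t=0$ is simple, with $Q_{1/n}'(0)<0$. Since $Q_\alpha(0)>0$ for $\alpha>1/n$, this root also becomes positive.

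Thus, for $\alpha$ slightly larger than $1/n$, the number $a(\alpha)=1/n-(1-\eps)t$ is real and smaller than $\alpha$. As $\cN(\alpha)$ is close to $q/n$, Lemma \ref{lem:boundary}(3) forces $b(\alpha)>\alpha$, and then $\cN'(\alpha)=q$. By \eqref{eq:small}, we conclude that $N(p,q)>q/n$ and that all maximizers lie in $(1/n,1)$.

At a maximizer, $\Theta=0$. If $a(\alpha)$ were real, then $\Theta=0$ and $p\ne q$ would imply $a,b<\alpha$. Lemma \ref{lem:boundary}(3) would give $N(p,q)\in\{0,1\}$, a contradiction. The last assertion now follows from Lemmas \ref{lem:boundary}(2) and \ref{lem:branch}.
\end{proof}

\subsection{Proof of Main Theorem}
The number of negative eigenvalues is not controlled by weak convergence when eigenvalues accumulate at $0$ or escape to infinity. The following two lemmas deal with these two situations.

\begin{lemma}\label{lem:anti}
Let $\mathcal M$ be the set of compactly supported probability measures $\mu$ on $[0,\infty)$ with $\mu([1,\infty))\ge1/n$. Then
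\[
\lim_{\eta\downarrow0}\ \sup_{\mu\in\mathcal M}\mu^{p,q}\big([-\eta,\eta]\big)=0.
\]
\end{lemma}

\begin{proof}
Otherwise there are $c>0$ and a sequence of pairs $(\mu,\eta)$, with $\mu\in\mathcal M$ and $\eta\to0$, such that $\nu=\mu^{p,q}$ satisfies $\nu([-\eta,\eta])\ge2c$. Evaluate $\cG=\cG_\nu$, $F=F_\nu$ and $\omega_j$ at $i\eta$. Then $|\cG|\ge|\im\cG|\ge c/\eta$, so $|F|\le\eta/c$. Put
\[
w_j=\frac{\im\omega_j}{\im F}\in(0,1],\qquad x_1=\re\omega_1,\qquad x_2=-\re\omega_2.
\]
The imaginary and real parts of the last identity in \eqref{eq:sub} give
\begin{equation}\label{eq:deficit}
p(1-w_1)+q(1-w_2)=1-\frac\eta{\im F}\le1-c,\qquad px_1-qx_2\to0.
\end{equation}
Let $I_j=[x_j-\sqrt\eta,\,x_j+\sqrt\eta]$. We have
\[
\int\frac{d\mu(x)}{|\omega_1-x|^2}=\frac{|\im\cG|}{\im\omega_1}=\frac{|\cG|^2}{w_1}.
\]
Split the integral $\cG=\int(\omega_1-x)^{-1}d\mu(x)$ between $I_1$ and its complement. The Cauchy--Schwarz inequality yields
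\[
|\cG|\le|\cG|\sqrt{\mu(I_1)/w_1}+\eta^{-1/2}.
\]
Since $|\cG|\ge c/\eta$, this gives $\mu(I_1)\ge w_1-o(1)$. In the same way, $\mu(I_2)\ge w_2-o(1)$.

By \eqref{eq:deficit} we have $w_1+w_2\ge1+c$. So the intervals $I_1$ and $I_2$ eventually meet, and $x_1-x_2\to0$. Since $p\ne q$, the second relation in \eqref{eq:deficit} gives $x_1,x_2\to0$. Hence $\mu(I_j)\le1-1/n$ eventually, and $1-w_j\ge1/n-o(1)$ for $j=1,2$. This contradicts the first relation in \eqref{eq:deficit}.
\end{proof}

\begin{lemma}\label{lem:inertia}
Let $\eta,\gamma>0$. Let $B$ be a Hermitian matrix with $\|B\|\le C$, and let $W$ be a rectangular matrix with $\|Wu\|\ge\gamma\|u\|$ for all $u$. Let $\Lambda_0,\Lambda_1$ be Hermitian matrices such that $\Lambda_\tau=(1-\tau)\Lambda_0+\tau\Lambda_1$ is invertible for $0\le\tau\le1$. If $\|\Lambda_1-\Lambda_0\|<\eta\gamma^2/(C+\eta)^2$, then
\[
\ngt\big(B+W\Lambda_0^{-1}W^*\big)\le\ngt\big(B+W\Lambda_1^{-1}W^*-\eta I\big).
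\]
\end{lemma}

\begin{proof}
The Hermitian family $M_\tau=B+W\Lambda_\tau^{-1}W^*-\tau\eta I$ is analytic near $[0,1]$. By Rellich's theorem \cite[Chapter II]{Kato}, its eigenvalues and unit eigenvectors can be chosen analytic in $\tau$. Suppose that an eigenvalue $\lambda$ vanishes at some $\tau\in[0,1]$, with unit eigenvector $v$. The vector $u=\Lambda_\tau^{-1}W^*v$ satisfies $Wu=-(B-\tau\eta I)v$, so $\|u\|\le(C+\eta)/\gamma$. Therefore
\[
\lambda'(\tau)=-\eta-\langle u,(\Lambda_1-\Lambda_0)u\rangle<0.
\]
An eigenvalue that is negative at $\tau=0$ would have non-negative derivative at its first zero. Hence it stays negative on $[0,1]$.
\end{proof}

\begin{thm}\label{thm:main}
Fix a group $G$ of order $m$ and a non-empty set $S=S^{-1}\subseteq G\setminus\{e\}$, and let $p,q$ be given by \eqref{eq:pq}.
\begin{enumerate}
\item For every sequence $A_d\in M_d(\C)\otimes M_m(\C)$ of positive semidefinite unitarily invariant random matrices, and every $\delta>0$,
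\[
\lim_{d\to\infty}\mathbb P\Big(\frac{\ngt(\Phi_S(A_d))}{dm}>N(p,q)+\delta\Big)=0.
\]
\item If $\alpha$ maximizes $\cN$ and $A_d$ is a uniformly distributed orthogonal projection of rank $\lfloor\alpha dm\rfloor$, then $\ngt(\Phi_S(A_d))/(dm)\to N(p,q)$ in probability.
\end{enumerate}
\end{thm}

\begin{proof}
A maximizer satisfies $\alpha>1/n$, so $\nu_\alpha$ has no atom at $0$. Part (2) then follows from Theorem \ref{thm:limit}.

We prove (1) with $5\delta$ in place of $\delta$, and write $N=N(p,q)$. Suppose that it fails. Conditioning on the eigenvalues, we find a subsequence and deterministic matrices $X_d\ge0$ such that, for $A=U_dX_dU_d^*$, the event
\begin{equation}\label{eq:bad}
\ngt(\Phi_S(A))>(N+5\delta)\,dm
\end{equation}
has probability bounded away from zero.

\textbf{Step 1: normalization.} Let $\lambda_1\ge\cdots\ge\lambda_{dm}$ be the eigenvalues of $X_d$ and let $r=\lfloor dm/n\rfloor$. If $\lambda_{r+1}=0$, then \eqref{eq:kraus} gives $\ngt(\Phi_S(A))\le qr\le Ndm$, and \eqref{eq:bad} is impossible. So we may rescale $X_d$ to have $\lambda_{r+1}=1$. Along a further subsequence, the spectral distributions converge on the compact space $[0,\infty]$ to a measure $\mu$ with $\mu([1,\infty])\ge1/n$. For every $T\ge1$, the image $\mu_T$ of $\mu$ under $x\mapsto\min(x,T)$ belongs to $\mathcal M$. It is the limiting distribution of the bounded matrices $A_T=\min(A,T)$.

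Write $A=A'+V\Sigma V^*$, where $\Sigma=\diag(\lambda_1,\dots,\lambda_r)$, the columns of $V$ are the corresponding Haar-distributed eigenvectors, and $0\le A'\le I$. Define
\[
B=\Phi_S(A'),\qquad W=\begin{bmatrix}K_1V&\cdots&K_nV\end{bmatrix},\qquad
\Lambda_0=J\otimes\Sigma^{-1},\qquad \Lambda_1=J\otimes\min(\Sigma,T)^{-1},
\]
where $J=I_p\oplus(-I_q)$. By \eqref{eq:kraus},
\[
\Phi_S(A)=B+W\Lambda_0^{-1}W^*,\qquad \Phi_S(A_T)=B+W\Lambda_1^{-1}W^*.
\]
Moreover $\|B\|\le n$ and $\|\Lambda_1-\Lambda_0\|\le1/T$, and every convex combination of $\Lambda_0$ and $\Lambda_1$ is invertible.

\textbf{Step 2: small singular values.} The matrix $W$ has $dm$ rows and $nr\le dm$ columns, and $WW^*=\Psi_S(VV^*)$. By Theorem \ref{thm:limit}, the limiting distribution of $WW^*$ is $D_{1/m}\beta_{1/n}^{\boxplus n}$, which has no atom at $0$ by \eqref{eq:atom}. Hence there is $\gamma>0$ such that, with probability tending to one, at most $\delta dm$ singular values of $W$ are smaller than $\gamma$. Raise these singular values to $\gamma$ and call the result $\widetilde W$. For any Hermitian invertible $\Lambda$, the difference $W\Lambda^{-1}W^*-\widetilde W\Lambda^{-1}\widetilde W^*$ then has rank at most $2\delta dm$.

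\textbf{Step 3: truncation.} By Lemma \ref{lem:anti}, choose $\eta>0$ such that $\mu_T^{p,q}([0,m\eta])<\delta$ for all $T\ge1$. Then fix $T\ge1$ with $1/T<\eta\gamma^2/(n+\eta)^2$. Apply Lemma \ref{lem:inertia} to $\widetilde W$, and return to $W$ on both sides. With probability tending to one,
\[
\ngt(\Phi_S(A))\le\ngt\big(\Phi_S(A_T)-\eta I\big)+4\delta dm.
\]
By Theorem \ref{thm:limit}, the limiting distribution of $\Phi_S(A_T)$ gives the closed set $(-\infty,\eta]$ the mass
\[
\mu_T^{p,q}\big((-\infty,0)\big)+\mu_T^{p,q}\big([0,m\eta]\big)<N+\delta.
\]
So the probability of \eqref{eq:bad} tends to zero, a contradiction.
\end{proof}

\begin{remark}\label{rem:EKR}
Let $\xi_1,\dots,\xi_n$ be classically independent copies of a non-negative random variable. The $q$-element sets of indices that carry more than half of $\sum_j\xi_j$ intersect pairwise. By the Erd\H os--Ko--Rado theorem \cite{EKR}, there are at most $\binom{n-1}{q-1}$ of them. Symmetry then gives
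\[
\mathbb P\big(\xi_1+\cdots+\xi_p<\xi_{p+1}+\cdots+\xi_n\big)\le\frac qn.
\]
This use of intersecting families goes back to Liggett \cite{Liggett}. The bound is approached by distributions for which the largest variable dominates the sum. Proposition \ref{prop:max} shows that its free analogue fails for every $p>q\ge1$.
\end{remark}

\subsection{The constant for many components}
Let $\phi_*=1.1655\ldots$ be the solution of $\tan\phi=2\phi$ in $(0,\pi/2)$. It is unique because $\phi\cot\phi$ is strictly decreasing. It minimizes $\phi/\sin^2\phi$ on $(0,\pi/2]$, so the substitution $\theta=2\phi$ gives
\begin{equation}\label{eq:GW}
\cgw=\frac{2\phi_*}{\pi\sin^2\phi_*}=\frac{\tan\phi_*+\cot\phi_*}{\pi}.
\end{equation}

\begin{thm}\label{thm:GW}
Along any sequence of pairs of integers $p>q\ge1$ with $\eps=(p-q)/(p+q)\to0$,
\[
\frac{1-2N(p,q)}{\eps}\longrightarrow\cgw.
\]
Moreover, any maximizers $\alpha$ of $\cN$ satisfy $n\alpha\to1/\sin^2\phi_*\approx1.184$.
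\end{thm}

\begin{proof}
Note that $n\ge1/\eps\to\infty$. Let $\alpha$ be a maximizer, and put
\[
\sigma=\sqrt{\alpha(1-\alpha)},\qquad \kappa=\sqrt{\frac{\alpha}{1-\alpha}},\qquad
\zeta_1=\frac{\alpha-a}{\sigma}=r_1e^{-i\phi_1},\qquad \zeta_2=\frac{\alpha-b}{\sigma}=r_2e^{i\phi_2}.
\]
By Proposition \ref{prop:max} we have $\phi_1,\phi_2\in(0,\pi)$ and $p\phi_1=q\phi_2$. Thus $\phi_1=(1-\eps)\phi$ and $\phi_2=(1+\eps)\phi$ for some $\phi>0$. Divide the second equation of \eqref{eq:system} by $(\alpha-a)(\alpha-b)$. The system becomes
\begin{equation}\label{eq:zeta}
p\zeta_1+q\zeta_2=(n-1)\kappa-\frac1\kappa,\qquad
\frac12\sum_{j=1}^2\Big(\frac1{\zeta_j}-\zeta_j\Big)=\frac1\kappa-\kappa.
\end{equation}

\textbf{Step 1: the angle.} The imaginary parts of \eqref{eq:zeta} are
\[
pr_1\sin\phi_1=qr_2\sin\phi_2,\qquad (r_1^{-1}+r_1)\sin\phi_1=(r_2^{-1}+r_2)\sin\phi_2.
\]
The real part of the first equation is $pr_1\sin\phi_1\,(\cot\phi_1+\cot\phi_2)=(n\alpha-1)/\sigma>0$, so $\phi<\pi/2$. It follows that $\sin\phi_j/\sin\phi\to1$, and hence $r_1/r_2\to1$. Solving the two displayed equations for $r_1r_2$ gives
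\begin{align*}
r_1r_2=\frac{p\sin^2\phi_1-q\sin^2\phi_2}{(p-q)\sin\phi_1\sin\phi_2}
&=\frac{\sin^2\phi_1+\sin^2\phi_2}{2\sin\phi_1\sin\phi_2}-\frac{\sin(2\phi)\sin(2\eps\phi)}{2\eps\sin\phi_1\sin\phi_2}\\
&=1-2\phi\cot\phi+o(1).
\end{align*}
Consider a subsequence along which $\phi\to\phi_\infty$. Since $r_1r_2>0$, we have $\phi_\infty\in[\phi_*,\pi/2]$, and $r_1,r_2\to\rho$, where $\rho^2=1-2\phi_\infty\cot\phi_\infty$.

Suppose that $\rho>0$. By the second equation of \eqref{eq:zeta}, $\kappa$ has a limit $\kappa_\infty\in(0,\infty)$, and
\[
\kappa_\infty^{-1}-\kappa_\infty=(\rho^{-1}-\rho)\cos\phi_\infty.
\]
The first equation, divided by $n$, gives $\kappa_\infty=\rho\cos\phi_\infty$. Together these imply $\cos^2\phi_\infty=1$, which is impossible. Therefore, along the whole sequence, $r_1,r_2\to0$ and $\phi\to\phi_*$.

\textbf{Step 2: the maximizer.} The second equation of \eqref{eq:zeta} now gives $\kappa\to0$ and $r_j/\kappa\to\cos\phi_*$. Dividing the first equation by $n\kappa$, we obtain $1/(n\kappa^2)\to\sin^2\phi_*$. Since $\alpha\sim\kappa^2$, this proves the claim about $n\alpha$.

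Let $c=\cot\phi_*$. As $\sigma\sim\kappa$, we also have $n(\alpha-a)\to c^2-ic$ and $n(\alpha-b)\to c^2+ic$. In the coordinates \eqref{eq:st}, this means
\begin{equation}\label{eq:limits}
nt\to-ic,\qquad n(\alpha-s)\to c^2,\qquad ns=1-i\eps c+o(\eps).
\end{equation}

\textbf{Step 3: the value.} Let $Z=a(1-a)/(\alpha-a)$. It is a limit of values $-\cG_{\nu_\alpha}(i\eta)$, so $\arg Z\in[0,\pi]$. Since $\Theta=0$, formula \eqref{eq:formula} reads
\[
\pi N(p,q)=\arg Z-p\arg(1-a)-q\arg(1-b).
\]
We have $a,b=O(1/n)$, and $v:=p\im a=-q\im b$ is bounded. Hence
\[
p\arg(1-a)+q\arg(1-b)=\frac{v}{1-\re b}-\frac{v}{1-\re a}+O(n^{-2})=O(|\re t|)+O(n^{-2}).
\]
By \eqref{eq:limits} this is $o(1/n)$, and therefore $o(\eps)$.

By \eqref{eq:system}, $Z$ also equals $b(1-b)/(b-\alpha)$. Adding numerators and denominators gives $Z=(s(1-s)-t^2)/t$. Eliminating $t^2$ with \eqref{eq:st}, we find
\[
Z^2=-\frac{s}{\alpha-s}\cdot\frac{(1-s)(1-2s)^2}{1-\alpha-s}.
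\]
The last fraction tends to $1$ and has argument $O(|\im s|)=O(\eps/n)$. By \eqref{eq:limits}, $\arg s=-\eps c+o(\eps)$ and $\arg(\alpha-s)=\eps/c+o(\eps)$. Thus
\[
2\arg Z=\pi-\eps\,(c+1/c)+o(\eps).
\]
So $1-2N(p,q)=\eps(c+1/c)/\pi+o(\eps)$, and \eqref{eq:GW} completes the proof.
\end{proof}

\section{Applications to the Partial Transpose}\label{sec:app}

Take $S=G\setminus\{e\}$, so that $n=m^2$ and $\eps=1/m$, and write
\[
N_m=N\Big(\frac{m(m+1)}2,\frac{m(m-1)}2\Big).
\]
Proposition \ref{prop:max} and Theorems \ref{thm:main} and \ref{thm:GW} give the following statement.

\begin{cor}
Fix $m\ge2$. For positive semidefinite unitarily invariant $A_d\in M_d(\C)\otimes M_m(\C)$, the proportion of negative eigenvalues of $A_d^\Gamma$ is at most $N_m+o(1)$ in probability as $d\to\infty$. Random projections of a suitable rank attain this bound. We have $N_m>\frac12-\frac1{2m}$ for every $m$, and
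\[
N_m=\frac12-\frac{\cgw+o(1)}{2m}\qquad\text{as }m\to\infty.
\]
\end{cor}

Theorem \ref{thm:two} also locates the extreme positions of the support. The description of the edge in the next proof is a standard one; compare \cite[Theorem 1.3]{BCG}.

\begin{prop}\label{prop:radius}
Let $R=\sqrt{(p-q)^2+4(n-1)}$. If $\mu$ is supported in $[-1,1]$, then $\mu^{p,q}$ is supported in $[-R,R]$. No smaller number has this property, even for measures supported on $\{-1,1\}$.
\end{prop}

\begin{proof}
First let $\mu$ be supported on $\{-1,1\}$, with mean $\theta\in(-1,1)$, and let $\nu=\mu^{p,q}$. Then $\cG_\mu(x)=(x+\theta)/(x^2-1)$. By \eqref{eq:inverse}, for large $w$,
\[
F_\nu^{-1}(2w)=\chi_\theta(w):=p\sqrt{w^2+2\theta w+1}+q\sqrt{w^2-2\theta w+1}-(n-2)w.
\]
The function $\chi_\theta$ is real analytic and strictly convex on $\R$, and it tends to $+\infty$ with $w$.

We claim that the right endpoint $x^+$ of the support of $\nu$ equals $M:=\min_{w\ge0}\chi_\theta(w)$. By analytic continuation, $\chi_\theta(F_\nu(x)/2)=x$ for all $x>x^+$, so $x^+\ge M$. On the other hand, the increasing branch of $\chi_\theta$ has a positive real analytic inverse on $(M,\infty)$, which agrees with $F_\nu/2$ on $(x^+,\infty)$. If $x^+>M$, then $\cG_\nu$ extends analytically to a disc around $x^+$ and is real on the real points of this disc. By Stieltjes inversion, $\nu$ then has no mass near $x^+$. This contradiction proves the claim.

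Since $2(p^2+q^2)=R^2+(n-2)^2$, the Cauchy--Schwarz inequality gives
\[
\chi_\theta(w)\le\bar\chi(w):=\sqrt{R^2+(n-2)^2}\,\sqrt{1+w^2}-(n-2)w.
\]
The function $\bar\chi$ has its minimum $R$ at $w_*=(n-2)/R$. Hence $x^+\le R$, and by reflection $\nu$ is supported in $[-R,R]$.

Any measure on at most two points of $[-1,1]$ is the image of such a $\mu$ under a map $x\mapsto c_0+c_1x$ with $|c_0|+|c_1|\le1$. This replaces $\nu$ by its image under $x\mapsto(p-q)c_0+c_1x$, which is still supported in $[-R,R]$ because $p-q\le R$. Theorem \ref{thm:two} with $x_0=-R$, together with reflection, extends the bound to every measure on $[-1,1]$.

For optimality, note that $\chi_\theta(w_*)=\bar\chi(w_*)$ when $\theta=\theta_*:=\frac{n(p-q)}{(n-2)R}$. We have
\[
(n-2)^2R^2-n^2(p-q)^2=16(n-1)(p-1)(q-1),
\]
so $\theta_*<1$ if $q\ge2$. In that case the convex function $\chi_{\theta_*}$ touches $\bar\chi$ from below at $w_*$. Its derivative vanishes there, and therefore $x^+=R$. If $q=1$, then $R=n$ and
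\[
\chi_\theta(w)\ge p(w+\theta)+(\theta-w)-(n-2)w=n\theta,
\]
so $x^+\to R$ as $\theta\to1$.
\end{proof}

\begin{cor}
Let $m\ge2$. The smallest centered interval that supports $\mu^\Gamma$ for every $\mu$ on $[-1,1]$ has radius $\sqrt{5-4/m^2}$. For $\varkappa\geq1$, the measure $\mu^\Gamma$ is supported in $[0,\infty)$ for every $\mu$ on $[1,\varkappa]$ if and only if
\[
\varkappa\le\varkappa_m:=\frac{\sqrt{5m^2-4}+m}{\sqrt{5m^2-4}-m}.
\]
\end{cor}

\begin{proof}
Here $p-q=m$ and $R=\sqrt{5m^2-4}$, which gives the first statement by \eqref{eq:ANV}. By an affine change of variable, the infimum of the left endpoints of $\mu^\Gamma$, over all $\mu$ on $[1,\varkappa]$, is $\frac{\varkappa+1}2-\frac Rm\cdot\frac{\varkappa-1}2$. This number is non-negative exactly when $\varkappa\le\varkappa_m$.
\end{proof}

The thresholds $\varkappa_m$ decrease from $\varkappa_2=3$ to $(3+\sqrt5)/2$. We end by computing the constant $N_2$.

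\begin{Example}
Let $G=\mathbb Z_2$, so that $(p,q)=(3,1)$ and $b=1-3a$. The system \eqref{eq:system} reduces to
\[
a\,\big(6a^2+(1-10\alpha)a+4\alpha-1\big)=0.
\]
By Proposition \ref{prop:max}, at a maximizer we have
\[
a=\frac{10\alpha-1+i\sqrt\Delta}{12},\qquad \Delta=116\alpha-100\alpha^2-25>0.
\]
The condition $\Theta=0$ implies that $(\alpha-a)^3(\alpha-b)$ is real. Up to a positive factor, this number is
\[
\big(1+2\alpha-i\sqrt\Delta\big)^3\big(14\alpha-5+i\sqrt\Delta\big),
\]
whose imaginary part is $-24\sqrt\Delta\,(40\alpha^3-68\alpha^2+46\alpha-9)$. The cubic is strictly increasing, so the maximizer is its only real root, $\alpha\approx0.31547$. Since $1-b=3a$, formula \eqref{eq:formula} becomes
\[
N_2=\frac2\pi\arctan\frac{\sqrt\Delta}{13-10\alpha}+\frac1\pi\arctan\frac{\sqrt\Delta}{1+2\alpha}\approx0.2944.
\]
For comparison, the states on $\C^d\otimes\C^2$ constructed in \cite{Johnston} have a partial transpose with $d-1$ negative eigenvalues, a proportion that tends to $1/2$.
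\end{Example}

\end{document}
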